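\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\begin{document}

\begin{center}
{\Large \textbf{Kolmogorov neural networks from the Cantor staircase}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} Ismayilova and Ismailov proved that a fixed network with two hidden layers represents every function on the unit cube once its second activation function is suitably chosen, and that this activation inherits continuity and boundedness from the target. We give a short proof that assumes no form of Kolmogorov's superposition theorem. The first activation function is a series of rescaled copies of one Cantor staircase. A single covering lemma for this function settles the continuous, bounded and unbounded cases.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

Kolmogorov neural networks reproduce multivariate functions exactly, with a number of neurons that depends only on the dimension. Ismayilova and Ismailov \cite{II} showed that one such network, with a single outer activation function, serves for continuous, discontinuous bounded and unbounded functions alike. The purpose of this paper is to prove their theorem briefly and from first principles.

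The subject began with Hilbert's 13th problem, which concerns superpositions of functions of two variables. In 1957 Kolmogorov \cite{Kol} showed that continuous functions of one variable and addition generate all continuous functions on a cube. Lorentz \cite{Lor} reduced the number of outer functions to one, and Sprecher \cite{Spr1} obtained the inner functions from shifts of one H\"{o}lder function. Hecht-Nielsen \cite{Hec} later read these formulas as feedforward networks. The starting point of \cite{II} is the following version, formulated by Sprecher \cite{Spr2,Spr3}. Throughout, $\mathbb{I}=[0,1]$, and $Lip[\alpha]$ is the class of H\"{o}lder functions with exponent $\alpha$.

\bigskip

\textbf{Theorem 1.1.} \textit{For integers $d\geq 2$ and $\gamma\geq 2d+2$, put}
\begin{equation*}
a=\frac{1}{\gamma(\gamma-1)},\qquad \lambda_1=1,\qquad
\lambda_p=\sum_{r=1}^{\infty}\gamma^{-(p-1)(d^r-1)/(d-1)}\quad(2\leq p\leq d).\tag{1.1}
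\end{equation*}
\textit{There is an increasing function $\varphi\in Lip[\ln 2/\ln\gamma]$ for which the sums
$\sum_{q=0}^{2d}g_q\bigl(\sum_{p=1}^{d}\lambda_p\varphi(x_p+aq)\bigr)$
with continuous $g_q$ exhaust $C(\mathbb{I}^d)$.}

\bigskip

The difficult part of this theorem is the function $\varphi$. Sprecher defined it on the rationals with a finite expansion in base $\gamma$. K\"{o}ppen \cite{Kop} noticed that the resulting function is neither continuous nor monotone, and proposed a recursive correction. Braun and Griebel \cite{BG} proved that the corrected function extends to a continuous increasing function and gives the representation (see also \cite{Bra}). The Baire category proofs of Kolmogorov's theorem by Hedberg \cite{Hed} and Kahane \cite{Kah} are shorter (see also \cite{DS}). In their usual form, however, they produce $2d+1$ inner functions rather than prescribed shifts of one H\"{o}lder function.

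The passage from continuous to bounded functions is due to Sternfeld \cite{Ste1}, and the passage to arbitrary functions to Ismailov \cite{Is1,Is2}. In \cite{II} both are applied to Theorem 1.1. The bounded case there uses spaces of measures and two applications of the duality criterion for surjectivity, and the unbounded case uses a separate lemma on closed paths. Dzhenzher \cite{Dzh} recently streamlined this argument for another form of Kolmogorov's theorem. His proof still assumes the continuous case and keeps both duality steps.

We use neither Theorem 1.1 nor adjoint operators. The new ingredient is the series (2.3) for $\varphi$, which we have not found in the literature. Continuity, monotonicity and the H\"{o}lder condition are inherited from its terms, and the required separation of cubes is read off from its partial sums.

The other ingredients are known, and we prove them where they occur. The shifted grids and the rational independence of the $\lambda_p$ are Sprecher's \cite{Spr1,Spr2}. Separating cubes by rational values and independent weights is a standard device (see \cite{Hed}). The multiple covering and the iteration in the continuous case come from \cite{Kol,Lor}. Inequalities of the type (2.6), and their connection with multiple coverings, go back to Sternfeld \cite{Ste1,Ste2}. Obtaining the outer function from an extended linear functional is Ismailov's method \cite{Is1}, which we use in the form given in \cite{Dzh}.

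\bigskip

\begin{center}
{\large \textbf{2. Main result}}
\end{center}

The following is Theorem 2.1 of \cite{II}, supplemented by explicit bounds for the outer function. We write $\Vert\cdot\Vert$ for the supremum norm.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $d\geq 2$ and $\gamma\geq 2d+2$ be integers, let $a$ and $\lambda_p$ be given by (1.1), and let $b_q=(2d+1)q$. There is a strictly increasing function $\varphi\in Lip[\ln 2/\ln\gamma]$ on $[0,2]$ such that for every $f:\mathbb{I}^d\rightarrow\mathbb{R}$ one can find $g:\mathbb{R}\rightarrow\mathbb{R}$ with}
\begin{equation*}
f(x_1,\dots,x_d)=\sum_{q=0}^{2d}g\left(\sum_{p=1}^{d}\lambda_p\varphi(x_p+aq)+b_q\right)\tag{2.1}
\end{equation*}
\textit{on $\mathbb{I}^d$ and with the following properties.}

(a) \textit{If $f$ is continuous, then $g$ is continuous and $\Vert g\Vert\leq 2\Vert f\Vert$.}

(b) \textit{If $f$ is bounded and discontinuous, then $g$ is discontinuous and $\Vert g\Vert\leq\Vert f\Vert$.}

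(c) \textit{If $f$ is unbounded, then so is $g$.}

\bigskip

All the arguments $x_p+aq$ lie in $[0,2)$, so no other values of $\varphi$ are needed. In network terms, $d(2d+1)$ neurons with activation $\varphi$ feed $2d+1$ neurons with activation $g$, whose outputs are added.

\bigskip

\textbf{Proof.} We begin with the weights. Clearly $0<\lambda_p\leq 1$.

\bigskip

\textbf{Lemma 2.1.} \textit{The numbers $\lambda_1,\dots,\lambda_d$ are linearly independent over $\mathbb{Q}$.}

\bigskip

Indeed, put $\beta_r=(d^r-1)/(d-1)$. Since $\beta_{r+1}=d\beta_r+1$, the exponents
\begin{equation*}
\beta_1,\,2\beta_1,\dots,(d-1)\beta_1,\quad \beta_2,\,2\beta_2,\dots,(d-1)\beta_2,\quad\dots
\end{equation*}
in (1.1) form a sequence $\nu_1<\nu_2<\cdots$ with $\nu_{i+1}-\nu_i\rightarrow\infty$. An integer relation $\sum_p n_p\lambda_p=0$ reads $n_1+\sum_i c_i\gamma^{-\nu_i}=0$, where $c_i$ runs periodically through $n_2,\dots,n_d$. Fix $p\geq 2$ and an integer $m\geq 1$. Multiply the relation by $\gamma^{\nu_i-m}$ and let $i\rightarrow\infty$ through indices with $c_i=n_p$. The terms before the $i$-th become integers, and the sum of the terms after it tends to $0$. So the $i$-th term $n_p\gamma^{-m}$ is an integer. As $m$ is arbitrary, $n_p=0$. Then also $n_1=0$, and the lemma follows.

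\bigskip

\textit{The staircase.} Put $\theta=1/(\gamma-1)$ and $\alpha=\ln 2/\ln\gamma$. Let $s$ be the Cantor staircase for the digits $0,1$ in base $\gamma$:
\begin{equation*}
s(t)=\lfloor t\rfloor+\mathsf{P}\bigl(\xi\leq t-\lfloor t\rfloor\bigr),\qquad
\xi=\sum_{i=1}^{\infty}\xi_i\gamma^{-i},
\end{equation*}
where the $\xi_i$ are independent and equal $0$ or $1$ with probability $1/2$. For each $m\geq 0$, the integer part of $\gamma^m\xi$ takes $2^m$ equally likely values, and its fractional part lies in $[0,\theta]$. Hence $s$ is continuous and nondecreasing, $s(n)=n$ for integers $n$, and for all integers $m\geq 0$ and $n$
\begin{equation*}
\begin{array}{l}
s\text{ increases by }0\text{ or }2^{-m}\text{ on }\gamma^{-m}[n,\,n+1],\\[2pt]
s\text{ is constant on }J_{m,n}:=\gamma^{-m}[n+\theta,\,n+1].
\end{array}\tag{2.2}
\end{equation*}
In particular, the value of $s$ on $J_{m,n}$ is rational. Also, if $\gamma^{-m-1}<|u-v|\leq\gamma^{-m}$, then
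$|s(u)-s(v)|\leq 2\cdot 2^{-m}\leq 4|u-v|^{\alpha}$.

The rescaled staircases $s_j(t)=\gamma^{-j}s(\gamma^jt)$, $j\geq 1$, map $[0,2]$ onto itself. They satisfy $|s_j(u)-s_j(v)|\leq 8|u-v|^{\alpha}$ there, as one sees by cutting $[\gamma^ju,\gamma^jv]$ into $2\gamma^j$ equal parts.

\bigskip

\textit{The inner function.} Define
\begin{equation*}
\varphi(t)=\sum_{j=1}^{\infty}\varepsilon_js_j(t),\qquad 0\leq t\leq 2,\tag{2.3}
\end{equation*}
with positive rational numbers $\varepsilon_j\leq 2^{-j}$ to be chosen. For any such choice $\varphi\in Lip[\alpha]$. Moreover, $\varphi$ is strictly increasing, since $s_j(u)<s_j(v)$ as soon as $v-u\geq\gamma^{-j}$.

Let $\varphi_k$ be the $k$-th partial sum of (2.3), and for $\mathbf{t}\in[0,2]^d$ put
\begin{equation*}
\Phi(\mathbf{t})=\sum_{p=1}^{d}\lambda_p\varphi(t_p),\qquad
\Phi_k(\mathbf{t})=\sum_{p=1}^{d}\lambda_p\varphi_k(t_p).
\end{equation*}
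A \textit{cube of rank $k\geq 1$} is a product of $d$ intervals from the list $J_{k,n}$, $0\leq n<2\gamma^k$. Since $\gamma^jJ_{k,n}=J_{k-j,n}$, each of $s_1,\dots,s_k$ is a rational constant on $J_{k,n}$. These constants do not decrease with $n$, and the last one equals $(n+1)\gamma^{-k}$. Thus $\varphi_k$ takes different rational values on different intervals $J_{k,n}$. Consequently $\Phi_k$ is constant on each cube of rank $k$, and by Lemma 2.1 its values on different cubes are different.

Let $\delta_k>0$ be the least distance between these finitely many values. It depends only on $\varepsilon_1,\dots,\varepsilon_k$, so we may choose the rationals $\varepsilon_j$ one after another with
\begin{equation*}
0<2d\,\varepsilon_j\leq 2^{-j}\min\{1,\delta_1,\dots,\delta_{j-1}\}.
\end{equation*}
Since $0\leq\sum_p\lambda_ps_j(t_p)\leq 2d$, this gives
\begin{equation*}
0\leq\Phi\leq 1\qquad\text{and}\qquad 0\leq\Phi-\Phi_k<\delta_k\quad\text{for all }k\geq 1.\tag{2.4}
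\end{equation*}

The function $\varphi$ is now fixed. With $\mathbf{1}=(1,\dots,1)$, put
\begin{equation*}
\Psi_q(\mathbf{x})=\Phi(\mathbf{x}+aq\mathbf{1})+b_q,\qquad Tg=\sum_{q=0}^{2d}g\circ\Psi_q,
\end{equation*}
so that (2.1) reads $f=Tg$. A \textit{$q$-cell of rank $k$} is a nonempty set of the form $\mathbb{I}^d\cap(Q-aq\mathbf{1})$, where $Q$ is a cube of rank $k$. It is a closed box with sides shorter than $\gamma^{-k}$.

\bigskip

\textbf{Lemma 2.2.} \textit{The cells of any fixed rank $k\geq 1$ have the following properties.}

(i) \textit{The compact intervals $\Psi_q(C)$, where $0\leq q\leq 2d$ and $C$ is a $q$-cell, are pairwise disjoint.}

(ii) \textit{Each $\mathbf{x}\in\mathbb{I}^d$ lies in a $q$-cell for at least $d+1$ of the $2d+1$ values of $q$.}

\bigskip

For different $q$, assertion (i) follows from the first part of (2.4), because $b_{q+1}-b_q>1$. For equal $q$ it follows from the second part and the definition of $\delta_k$.

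To prove (ii), note that $\gamma^ka=\gamma^{k-1}/(\gamma-1)\equiv\theta\pmod 1$. Hence for each $p$
\begin{equation*}
\gamma^k(x_p+aq)\equiv\gamma^kx_p+q\theta\pmod 1,\qquad q=0,\dots,2d.
\end{equation*}
As $(2d+1)\theta\leq 1$, these points of $\mathbb{R}/\mathbb{Z}$ are at least $\theta$ apart, so at most one lies in $[0,\theta)$. For all other $q$, the number $x_p+aq$ lies in some $J_{k,n}$ with $0\leq n<2\gamma^k$. The $d$ coordinates therefore exclude at most $d$ values of $q$. This proves the lemma.

\bigskip

\textit{Continuous functions.} Put $N=2d+1$ and let $f\neq 0$ be continuous. Take a rank so large that $f$ oscillates by at most $\Vert f\Vert/(2N)$ on each cell. By (i) and linear interpolation, there is a continuous $h:\mathbb{R}\rightarrow\mathbb{R}$ with $\Vert h\Vert\leq\Vert f\Vert/N$ that is equal on each interval $\Psi_q(C)$ to a value of $f/N$ on $C$. The difference $|f(\mathbf{x})/N-h(\Psi_q(\mathbf{x}))|$ is at most $\Vert f\Vert/(2N^2)$ if $\mathbf{x}$ lies in a $q$-cell, and at most $2\Vert f\Vert/N$ otherwise. Summing over $q$ and using (ii), we get
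\begin{equation*}
\Vert f-Th\Vert\leq\left(\frac{1}{2N}+\frac{2d}{N}\right)\Vert f\Vert=\rho\Vert f\Vert,\qquad\rho=1-\frac{1}{2N}.\tag{2.5}
\end{equation*}
For $f=0$ take $h=0$. Repeating this step with the remainder $f-Th$, and so on, we obtain continuous $h_0,h_1,\dots$ with $\Vert h_n\Vert\leq\rho^n\Vert f\Vert/N$ and $\Vert f-T(h_0+\dots+h_n)\Vert\leq\rho^{n+1}\Vert f\Vert$. Then $g=\sum_nh_n$ is continuous, $Tg=f$ and $\Vert g\Vert\leq 2\Vert f\Vert$.

\bigskip

\textit{Bounded and unbounded functions.} Let $V$ be the space of finitely supported real functions on $\mathbb{R}$, with the norm $\Vert v\Vert_1=\sum_y|v(y)|$. Let $e_y$ be the indicator of $\{y\}$, and put $v_{\mathbf{x}}=\sum_{q=0}^{2d}e_{\Psi_q(\mathbf{x})}$.

Given distinct points $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathbb{I}^d$, take a rank so large that no cell contains two of them. Call a pair $(j,q)$ good if $\mathbf{x}_j$ lies in a $q$-cell. By (i), different good pairs give different numbers $\Psi_q(\mathbf{x}_j)$. By (ii), each $j$ occurs in at least $d+1$ good pairs and in at most $d$ others. So for all real $\mu_j$ the triangle inequality gives
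\begin{equation*}
\Bigl\Vert\sum_{j=1}^{n}\mu_jv_{\mathbf{x}_j}\Bigr\Vert_1
\geq\sum_{(j,q)\text{ good}}|\mu_j|-\sum_{(j,q)\text{ not good}}|\mu_j|
\geq\sum_{j=1}^{n}|\mu_j|.\tag{2.6}
\end{equation*}

Now let $f:\mathbb{I}^d\rightarrow\mathbb{R}$ be arbitrary. By (2.6) the vectors $v_{\mathbf{x}}$, $\mathbf{x}\in\mathbb{I}^d$, are linearly independent, so $F(v_{\mathbf{x}})=f(\mathbf{x})$ defines a linear functional on their span. If $f$ is bounded, (2.6) shows that $F$ has norm at most $\Vert f\Vert$, and we extend it to $V$ with the same norm by the Hahn--Banach theorem. Otherwise we take any linear extension to $V$. In both cases the function $g(y)=F(e_y)$ satisfies
\begin{equation*}
Tg(\mathbf{x})=F(v_{\mathbf{x}})=f(\mathbf{x}),
\end{equation*}
and in the first case $\Vert g\Vert\leq\Vert f\Vert$.

Finally, $T$ maps continuous functions to continuous ones and bounded functions to bounded ones. Hence $g$ is discontinuous if $f$ is discontinuous, and unbounded if $f$ is unbounded. The theorem is proved. \hfill$\square$

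\bigskip

\begin{center}
{\large \textbf{3. Conclusions and remarks}}
\end{center}

The proof rests on one observation: a Cantor staircase is flat on the intervals $J_{m,n}$ of \textit{all} ranks $m$ at once. A term placed in (2.3) therefore never has to be corrected at a finer scale. This removes K\"{o}ppen's recursion, the extension from a dense set, the separate proofs of continuity and monotonicity, and all numerical estimates of the gaps between images of cubes. It also explains the exponent $\ln 2/\ln\gamma$, which is the dimension of the Cantor set with digits $0,1$ in base $\gamma$. For discontinuous targets, the count $(d+1)-d=1$ in (2.6) replaces the spaces of measures, the adjoint operators and the closed path lemma. Theorem 1.1 comes out as a corollary, with $g_q(y)=g(y+b_q)$.

Theorem 2.1 asserts the existence of an inner function, and ours is constructed independently of K\"{o}ppen's. The last part of the proof nevertheless applies to his function, and to any continuous $\varphi$ for which all continuous $f$ have the form (2.1) with continuous $g$. For such $\varphi$, the operator $T$ maps the bounded continuous functions on $\mathbb{R}$ onto $C(\mathbb{I}^d)$. By the open mapping theorem, there is a constant $M$ such that each continuous $f$ with $\Vert f\Vert\leq 1$ equals $Tg$ with $\Vert g\Vert\leq M$. Choose such an $f$ with $f(\mathbf{x}_j)=\operatorname{sign}\mu_j$ and put $v=\sum_j\mu_jv_{\mathbf{x}_j}$. Then
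\begin{equation*}
\sum_j|\mu_j|=\sum_yv(y)g(y)\leq M\Vert v\Vert_1,
\end{equation*}
which is (2.6) up to the factor $M$.

As for computation, $\varphi$ is given by a uniformly convergent series, and so is $g$ when $f$ is continuous. The coefficients $\varepsilon_j$ decrease very fast, however, and we do not claim that the construction is numerically efficient. For discontinuous $f$, the extension of $F$ relies on the axiom of choice, so that here, as in \cite{II}, only the existence of $g$ is obtained.

\end{document}
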